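\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\title[Controllability by arbitrarily weak low-mode forces]{Global approximate controllability of the KdV and Kawahara equations in large time by arbitrarily weak low-mode forces}
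\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The KdV and Kawahara equations on the torus are known to be approximately controllable by forces acting on one or two harmonics, but the known forces are very large. We prove that any positive bound on the amplitude of the force suffices, if the control time is long enough. This holds between arbitrary mean-zero states in $H^s$, with a two-dimensional force and integer $s\ge1$ for KdV, and with a four-dimensional force and integer $s\ge2$ for Kawahara. Consequently, a generic force of this kind that tends to zero at infinity makes the orbit of a given state dense. For KdV the proof uses almost periodicity. No such recurrence is known for the non-integrable Kawahara equation. There we show that a weak force can extract energy from every nonzero state, and that near the origin it can move energy to low frequencies faster than the nonlinearity moves it to high ones.
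\end{abstract}

\maketitle

\section{Introduction}

\subsection{Model description}
Let $\T=\mathbb R/2\pi\mathbb Z$. We consider real solutions of
\begin{equation}\label{eq}
\partial_tu+(-1)^{j+1}\partial_x^{2j+1}u+\tfrac12\partial_x(u^2)=\eta(t,x),\qquad u(0)=u^0,\qquad x\in\T .
\end{equation}
This is the Korteweg--de Vries (KdV) equation when $j=1$ and the Kawahara equation when $j=2$. Without the force $\eta$ both are Hamiltonian, and only the first is integrable.

\subsection{The control problem}
The force will take values in one of the spaces
\[
\cH_1=\operatorname{span}\{\sin x,\cos x\},\qquad \cH_2=\operatorname{span}\{\sin x,\cos x,\sin2x,\cos2x\}.
\]
Approximate controllability by $\cH_1$-valued forces was proved by Chen \cite{Che23} for $j=1$ and by Ahamed and Mondal \cite{AM25} for $j=2$. Using a linear test, Mondal \cite{Mon25} obtained $\cH_2$-valued controls that are affine in the data. These proofs act so quickly and so strongly that dispersion becomes negligible. In \cite{Mon25}, for instance, the force has size $\tau^{-2}$ on an interval of length comparable to $\tau$, and $\tau\to0$ as the accuracy improves.

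An actuator has a limited amplitude, and we ask which states can be approached under such a limit.

\begin{definition}
For $\delta>0$, a \emph{$\delta$-control} is a measurable force such that $\|\eta(t)\|\le\delta$ for almost every $t$, where $\|\cdot\|$ is the norm of $L^2(\T,dx/2\pi)$.
\end{definition}

\subsection{Function spaces}
We write $u=\sum u_ne^{inx}$ and denote the scalar product of $L^2(\T,dx/2\pi)$ by $\la\cdot,\cdot\ra$. The mean of $u$ is conserved, so we work in the spaces $H^s_0$ of mean-zero functions, with $\|u\|_s^2=\sum_{n\ne0}|n|^{2s}|u_n|^2$.

\subsection{Main result}
The limit on the amplitude excludes no state.

\begin{theorem}\label{main}
Let $j\in\{1,2\}$ and let $s\ge j$ be an integer. For all $u^0,u^1\in H^s_0$ and $\varepsilon,\delta>0$ there is $T_0>0$ with the following property. For every $T\ge T_0$ there is $\eta\in C_c^\infty((0,T);\cH_j)$ such that
\[
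\sup_t\|\eta(t)\|\le\delta\qquad\text{and}\qquad\|u(T)-u^1\|_s<\varepsilon,
\]
where $u$ is the solution of \eqref{eq}.
\end{theorem}

Let $C_0([0,\infty);\cH_j)$ be the Banach space of continuous forces that tend to zero as $t\to\infty$.

\begin{corollary}\label{dense}
Let $j$ and $s$ be as in Theorem~\ref{main}, and let $u^0\in H^s_0$. The forces for which $\{u(t):t\ge0\}$ is dense in $H^s_0$ form a dense $G_\delta$ subset of $C_0([0,\infty);\cH_j)$.
\end{corollary}

\subsection{Main contributions of the present work}
In contrast with \cite{Che23,AM25,Mon25}, the size of the force in Theorem~\ref{main} is independent of the data and of the accuracy. The main case is $j=2$. We know of no earlier result of this kind for a non-integrable conservative PDE driven through finitely many Fourier modes. Corollary~\ref{dense} shows that an arbitrarily small decaying force can make the solution starting from rest approach every state, and in particular become unbounded.

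A long time is necessary, because $\|u(t)\|$ changes at rate at most $\delta$. We obtain no upper bound on $T_0$, and we do not claim that the time derivatives of $\eta$ are small. We also leave open whether $\cH_1$ suffices when $j=2$. It does suffice to bring any state of $H^2_0$ close to rest in $H_0^{7/4}$ (Proposition~\ref{small}).

\subsection{Literature on dispersive equations}
For well-posedness we refer to \cite{Bou93} when $j=1$ and to \cite{Hir12,Kat12} when $j=2$. Global exact controllability in large time is known for forces localized in space \cite{LRZ10,ZZ15}. Those forces range over an infinite-dimensional space, and the equation linearized at zero is exactly controllable. In our setting all but finitely many of its modes are uncontrollable. Finite-dimensional localized forces are used in \cite{CXZZ26} to stabilize KdV along trajectories, in the presence of damping on every mode.

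\subsection{Methodology and related literature}

\subsubsection{Large forces}
Control through low modes originates with Agrachev and Sarychev \cite{AS05}; see \cite{Zha26,BDP26} for recent work. The linear test was brought to this setting by Nersesyan \cite{Ner21}, building on Coron's return method \cite{Cor07}. Both techniques rely on rescalings in which the force tends to infinity.

\subsubsection{Weak forces}
In finite dimension, a bracket-generating system with recurrent drift is controllable by arbitrarily small inputs \cite{Lob74,Bon81}. There are analogous results for bilinear Schr\"odinger equations with discrete spectrum \cite{CMSB09,Ner09}, whose drift is linear and almost periodic. Our proof for KdV adapts this classical argument. It does not apply to the Kawahara equation, whose solutions are not known to be recurrent, or even bounded in high Sobolev norms.

\subsubsection{Our approach}
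For $j=2$ the proof has three parts.

First, in the spirit of Jurdjevic and Quinn \cite{JQ78}, we minimize conserved quantities over the closure of the reachable set. No weak force can extract energy from a minimizer. Following Pusz and Woronowicz \cite{PW78}, we call such a state \emph{passive}. Testing the linearized equation at the transition frequencies
\[
\Omega_n=n^5-(n-1)^5
\]
shows that passive states are smooth. We then use Sussmann's symmetrization \cite{Sus87} to show that the minimizer is zero. The Lie brackets that survive the symmetrization have translation-invariant Hamiltonians, and so conserve the $L^2$ norm.

Second, near the origin, we drive the transitions $n\to n-1$ simultaneously. The Hardy inequality of McGehee, Pigno and Smith \cite{MPS81} allows this with a bounded force, and it gives a dissipation rate proportional to $n^{-5}$. After two normal form reductions of the type used in \cite{BIT11}, the nonlinearity acts at the same rate with a smaller constant. The Lyapunov function we use is nonsmooth, as is usual for systems with uncontrollable linearization \cite{Rif00}.

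Third, the resulting decay is fast enough for the solution to be shadowed by one that reaches zero exactly. This uses the classical fact that the vector fields in $\cH_1$, which generate the M\"obius group of the circle, act isometrically on $H_0^{-1/2}$. Time reversal then finishes the proof.

\subsection{Structure of the paper}
Section~\ref{s2} contains well-posedness facts and a bilinear estimate. Sections~\ref{s3} and~\ref{s4} treat large and small Kawahara solutions, respectively. Section~\ref{s5} treats KdV. Theorem~\ref{main} and Corollary~\ref{dense} are proved in Section~\ref{s6}.

\section{Existence and properties}\label{s2}

Put $\cL_j=(-1)^{j+1}\partial_x^{2j+1}$, $U(t)=e^{-t\cL_j}$, $\cQ(u,v)=\partial_x(uv)$, $\cB(u)=\frac12\cQ(u,u)$ and $D_t=-i\partial_t$. Equation \eqref{eq} reads
\begin{equation}\label{four}
\dot u_n=in^{2j+1}u_n-\tfrac{in}2(u^2)_n+\eta_n .
\end{equation}
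The next statement is the standard outcome of the contraction method in Bourgain spaces \cite{Bou93,Hir12,Kat12}; see also \cite{Che23,AM25} for the forced equations.

\begin{proposition}\label{wp}
Let $s\ge0$ be real. For $u^0\in H^s_0$ and $\eta\in L^2((0,T);\cH_2)$, problem \eqref{eq} has a solution $u(t)=\cR_t(u^0,\eta)$ in $C([0,T];H^s_0)$. It is the unique limit of smooth solutions, and it depends continuously on $(u^0,\eta)$.
\end{proposition}

The same holds backward in time, since \eqref{eq} is invariant under
\begin{equation}\label{rev}
u(t,x)\mapsto u(T-t,-x),\qquad\eta(t,x)\mapsto-\eta(T-t,-x).
\end{equation}
Let $\mathcal A^s(u^0)$ be the closure in $H^s_0$ of the set of states reached from $u^0$, at any time, by $\cH_1$-valued $\delta$-controls. By continuity, these controls map $\mathcal A^s(u^0)$ into itself.

We shall need spaces that record oscillation in time. Fix $\beta\in(0,1]$ and $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-1,1]$. For complex mean-zero $u$, write $u_n(t)=\int e^{i(n^{2j+1}+\tau)t}\tilde u(n,\tau)\,d\tau$. For $r\in\mathbb R$ and $k\ge0$, set
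\[
\|u\|_{r,k}^2=\sum_{n\ne0}|n|^{2r}\Big(\int\la\beta\tau\ra^{1/2}\pi(n,\tau)^k|\tilde u(n,\tau)|\,d\tau\Big)^2,\qquad
\pi(n,\tau)=1+\frac{\la\beta\tau\ra^{1/4}}{|n|},
\]
where $\la\tau\ra=1+|\tau|$. Then $\sup_t\|u(t)\|_r\le\|u\|_{r,k}$ and $\|\chi(t/\beta)U(t)p\|_{r,k}\lesssim\|p\|_r$, uniformly in $\beta$. Let
\[
\cI F=\chi(t/\beta)\int_0^tU(t-t')F(t')\,dt'.
\]

\begin{lemma}\label{bil}
The following estimates hold with constants independent of $\beta$.
\begin{itemize}
\item[(i)] If $j=1$ and $s\ge1$, then $\|\cI\cQ(u,v)\|_{s,0}\lesssim\beta^{1/2}\|u\|_{s,0}\|v\|_{s,0}$.
\item[(ii)] If $j=2$, $s\ge0$, and $(r,k)$ is $(s,2s)$, $(0,0)$ or $(-\frac12,s)$, then
\[
\|\cI\cQ(u,v)\|_{r+1/3,k}\lesssim\beta^{1/2}\|u\|_{s,2s}\|v\|_{r,k}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The Fourier transform of $\chi(t/\beta)(e^{i\tau t}-1)/(i\tau)$ has weighted $L^1$ norm $O(\beta\la\beta\tau\ra^{-1/2}\pi(n,\tau)^k)$. In a product we have $n=n_1+n_2$ and $\tau=\tau_1+\tau_2-\Xi$, where $\Xi=n^{2j+1}-n_1^{2j+1}-n_2^{2j+1}$. Apart from the weights $|n|^r\pi^k$, the multiplier to be estimated is therefore
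\begin{equation}\label{mult}
\beta|n|\big(\la\beta\tau\ra\la\beta\tau_1\ra\la\beta\tau_2\ra\big)^{-1/2}\lesssim\beta^{1/2}|n||\Xi|^{-1/2}.
\end{equation}
For $j=1$ we have $\Xi=3nn_1n_2$, so \eqref{mult} is $O(\beta^{1/2})$. Young's inequality gives (i).

For $j=2$ we have $\Xi=5nn_1n_2(n^2-n_1n_2)$. Thus $|\Xi|\simeq n_+^4n_-$, where $n_+$ and $n_-$ are the largest and smallest of $|n|,|n_1|,|n_2|$. Write $\pi_i=\pi(n_i,\tau_i)$. Since $n_+^2n_-\simeq|nn_1n_2|$,
\[
\pi(n,\tau)\lesssim\frac{|n_1|\pi_1+|n_2|\pi_2+n_+n_-^{1/4}}{|n|}\lesssim\Big|\frac{n_1n_2}n\Big|^{1/2}\pi_1\pi_2\lesssim|n_1|\pi_1\pi_2 .
\]
Hence $|n|^s\pi^{2s}\lesssim|n_1n_2|^s(\pi_1\pi_2)^{2s}$ and $\pi^s\lesssim|n_1|^s(\pi_1\pi_2)^s$. In all three cases, the multiplier with its weights is at most
\[
C\beta^{1/2}|n|^{4/3}n_+^{-2}(n_+/|n|)^{1/2}\le C\beta^{1/2}|n|^{-2/3}.
\]
This is square summable in $n$, so the Cauchy--Schwarz inequality in $n_1$ gives (ii).
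\end{proof}

For data of norm at most $R$ in $H^s_0$ and $\beta=c(1+R)^{-2}$, the lemma solves \eqref{eq} and its linearization on $|t|\le\beta$ by contraction. The solution is analytic in the data and in the amplitude of a small smooth force. It agrees with the solution of Proposition~\ref{wp}, because $|n|^r\lesssim|n_1|^r+|n_2|^r$ shows that smoothness persists.

\section{Passive states of the Kawahara equation}\label{s3}

In this section and the next, $j=2$. The unforced equation conserves
\[
M(u)=\tfrac12\|u\|^2,\qquad E(u)=\tfrac12\|u\|_2^2-\tfrac16\la u^2,u\ra,\qquad V_\sigma=M+\sigma E\quad(\sigma\ge0).
\]
Let $\eta^h=he^{ix}+\bar he^{-ix}$ with $h\in C_c^\infty((0,1);\mathbb C)$. Under this force, $\dot M=2\Re(\bar hu_1)$, and \eqref{four} gives $\dot E=2\Re(\bar hD_tu_1)$. Thus
\begin{equation}\label{work}
V_\sigma(u(1))-V_\sigma(u(0))=2\Re\int\overline{(1+\sigma D_t)h}\;u_1\,dt .
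\end{equation}

\begin{definition}
Let $p\in H_0^{7/4}$, with $p\in H^2_0$ if $\sigma>0$. We call $p$ \emph{$\sigma$-passive} if, for every such $h$, we have $V_\sigma(\cR_1(p,\rho\eta^h))\ge V_\sigma(p)$ for all real $\rho$ close enough to $0$.
\end{definition}

\subsection{A linear test at high frequency}

\begin{proposition}\label{reg}
Let $s,\sigma\ge0$, with $s\le7/4$ if $\sigma>0$. If $p$ is $\sigma$-passive and $\|p\|_s\le R$, then $\|p\|_{s+1/8}\le C(s,R)$. The constant is independent of $\sigma$.
\end{proposition}

\begin{proof}
Let $u$ be the unforced solution with $u(0)=p$, and let $\beta=c(1+R)^{-2}$. Constants may depend on $s$ and $R$. Fix a real $\chi_0\in C_c^\infty(0,\beta)$ with integral $1$, and put $g_n=\chi_0(t)e^{i\Omega_nt}$. Let $N\ge8$. In this proof, sums over $n$ run over $N\le n<2N$.

\smallskip
\emph{Step 1: an expansion.} Let $\varphi$ be either $u$, with $(r,k)=(s,2s)$, or a complex solution of
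\begin{equation}\label{lin}
\partial_t\varphi+\cL_2\varphi+\cQ(u,\varphi)=0,\qquad\varphi(0)\in H^0_0,
\end{equation}
with $(r,k)=(-\frac12,s)$. We claim that
\begin{equation}\label{obs}
\sum_n\Big|\int\bar g_n\,(u\varphi)_1\,dt-p_{1-n}\varphi_n(0)-p_n\varphi_{1-n}(0)\Big|\lesssim N^{-s-r-1/3}\|\varphi(0)\|_r .
\end{equation}
By Lemma~\ref{bil}, $\varphi$ has an extension from $|t|\le\beta$ such that
\begin{equation}\label{sm}
\|\varphi\|_{r,k}+\|\varphi-\chi(t/\beta)U(t)\varphi(0)\|_{r+1/3,k}\lesssim\|\varphi(0)\|_r .
\end{equation}
Now $(u\varphi)_1=\sum_{m\ge2}(u_{1-m}\varphi_m+u_m\varphi_{1-m})$. In the left side of \eqref{obs}, the term with index $m$ and modulations $\tau_1,\tau_2$ carries the bounded factor $\sum_n|\hat\chi_0(\Omega_n-\Omega_m-\tau_1-\tau_2)|$.

Suppose that $m\notin[N/2,4N]$, and let $L=\max(m,N)$. Then $|\Omega_n-\Omega_m|\gtrsim L^4$. So either the factor is $O(L^{-\infty})$, or $\max|\tau_i|\gtrsim L^4$. In the second case, since $s+r\le k\le2s$, the weights in the two norms supply the factor
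\[
m^{-s-r}L^{-2}(m/L)^k\le N^{-s-r-2}.
\]
For $m\in[N/2,4N]$, estimate \eqref{sm} lets us replace $u$ and $\varphi$ by $U(t)p$ and $U(t)\varphi(0)$, with the error allowed in \eqref{obs}. Then $m=n$ gives the main term. The terms with $m\ne n$ are negligible, because $|\Omega_m-\Omega_n|\gtrsim N^3$. Summing over $m$ by the Cauchy--Schwarz inequality proves \eqref{obs}.

\smallskip
\emph{Step 2: the first variation.} Passivity and \eqref{work} give $(1+\sigma D_t)u_1=0$. Hence $u_1=0$ if $\sigma=0$, and $u_1=p_1e^{-it/\sigma}$ otherwise. By \eqref{four}, $(u^2)_1=2(1-D_t)u_1$. Since the frequency $-1/\sigma$ is negative,
\[
\int\bar g_n(u^2)_1\,dt=2\int\overline{(1-D_t)g_n}\,u_1\,dt=O(N^{-\infty})
\]
uniformly in $\sigma$. Taking $\varphi=u$ in \eqref{obs}, we obtain
\begin{equation}\label{first}
\sum_n|p_n||p_{n-1}|\lesssim N^{-2s-1/3}.
\end{equation}

\smallskip
\emph{Step 3: the second variation.} Fix $n$ and let $h=\dot g_n-ig_n$. Let $v$ solve \eqref{lin} with right side $he^{ix}$ and $v(0)=0$. The linear response to $\eta^h$ is $v+\bar v$. Adding the second variations of \eqref{work} in the directions $h$ and $ih$ eliminates $\bar v$, and gives
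\begin{equation}\label{second}
\Re\int\overline{(1+\sigma D_t)h}\;v_1\,dt\ge0 .
\end{equation}

Consider the indefinite Hermitian form (the Krein form)
\[
[v,\varphi]=\sum_{m\ne0}\frac{v_m\bar\varphi_m}m,
\]
which identifies $H_0^{-1/2}$ isometrically with its dual. As $u$ is real and bounded, termwise differentiation gives $\frac d{dt}[v,\varphi]=h\bar\varphi_1$ for solutions $\varphi$ of \eqref{lin}, and $\frac d{dt}[v,v]=2\Re(\bar hv_1)$. In the same way, \eqref{lin} preserves the form. Let $q^n$ be the initial value of the solution of \eqref{lin} that equals $v$ at time $\beta$. Then
\begin{equation}\label{krein}
[q^n,q^n]=2\Re\int\bar hv_1\,dt,\qquad[q^n,\varphi(0)]=\int h\bar\varphi_1\,dt=-i\int g_n\overline{(u\varphi)_1}\,dt .
\end{equation}
By \eqref{obs},
\[
q^n=-i\big(np_{n-1}e^{inx}+(1-n)\bar p_ne^{i(1-n)x}\big)+\zeta^n,\qquad
\Big\|\sum_n\pm\zeta^n\Big\|_{-1/2}\lesssim N^{1/6-s}
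\]
for every choice of signs. Averaging over the signs gives $\sum_n\|\zeta^n\|_{-1/2}^2\lesssim N^{1/3-2s}$. The corresponding sum for the main terms is $O(N^{1-2s})$. Therefore
\begin{equation}\label{pop}
\sum_n\Big|[q^n,q^n]-n|p_{n-1}|^2+(n-1)|p_n|^2\Big|\lesssim N^{2/3-2s}.
\end{equation}

If $\sigma=0$, then $[q^n,q^n]\ge0$ by \eqref{second} and \eqref{krein}. Suppose that $\sigma>0$, and put $h^*=(D_t-\Omega_n)h$ and $g^*=(D_t-\Omega_n)g_n=O(1)$. The same two formulas give
\[
[q^n,q^n]\ge-\frac2{\Omega_n}\Big|\Re\int\overline{h^*}v_1\,dt\Big| .
\]
Let $z=v-g_ne^{ix}$. Since $u$ has mean zero, $(uv)_1=(uz)_1$, and integration by parts yields
\[
\int\overline{h^*}v_1\,dt=-\int\overline{g^*}h\,dt+i\int\overline{g^*}(uz)_1\,dt .
\]
The first term on the right is purely imaginary by Plancherel's theorem.

For the second term we use the equation $z=-\cI\cQ(u,z)-\cI\cQ(u,g_ne^{ix})$. In its last term, the multiplier at output frequency $m$ is $O(|m|)$. It is $O(1)$ when $|m|\ge4N$, by the argument for \eqref{mult}, because then $|\Omega_m-\Omega_n|\gtrsim m^4$. So the multiplier is $O(\min(|m|,N))$, and Lemma~\ref{bil} gives $\|z\|_{0,0}\lesssim N^{\max(1-s,0)}$. For $s\le7/4$ it follows that
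\begin{equation}\label{low}
[q^n,q^n]\ge-CN^{-4+\max(1-s,0)}\ge-CN^{-2s-1/3}.
\end{equation}

\smallskip
\emph{Step 4: conclusion.} If $|p_n|\ge2|p_{n-1}|$, then $(n-1)|p_n|^2-n|p_{n-1}|^2\ge N|p_n|^2/2$. By \eqref{pop} and the lower bounds on $[q^n,q^n]$, these indices contribute $O(N^{-2s-1/3})$ to $\sum_n|p_n|^2$. By \eqref{first}, so do the other indices. Summation over dyadic $N$ completes the proof.
\end{proof}

\subsection{Extraction of energy from smooth states}

\begin{proposition}\label{extract}
Let $p\ne0$ be smooth with mean zero, and let $\delta>0$. There are $T>0$ and an $\cH_1$-valued $\delta$-control $\eta$ such that $M(\cR_T(p,\eta))<M(p)$.
\end{proposition}

\begin{proof}
Consider the functionals $F(u)=\int_\T P(x,u,\partial_xu,\dots)\,dx$, where $P$ is a polynomial in $u$ and its derivatives with smooth coefficients. They form a Lie algebra for the bracket $\{F,G\}=\la\nabla F,\partial_x\nabla G\ra$. Let $X_0,X_1,X_2$ act on them by differentiation along the vector fields $-\cL_2u-\cB(u)$, $\cos x$ and $\sin x$. Then $X_iF=\{F,H_i\}$, with $H_0=E$, $H_1=\la u,\sin x\ra$ and $H_2=-\la u,\cos x\ra$. By the Jacobi identity, every formal Lie polynomial $Z$ in $X_0,X_1,X_2$ acts as $\{\cdot,H_Z\}$, where $H_Z$ is built from the $H_i$ by Poisson brackets.

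Let the circle act on Lie polynomials by fixing $X_0$ and rotating $(X_1,X_2)$. Translations in $x$ preserve the bracket, fix $H_0$ and rotate $(H_1,H_2)$. So $H_Z$ is translation invariant when $Z$ is rotation invariant, and in that case
\begin{equation}\label{noether}
ZM=-\la\nabla H_Z,\partial_xu\ra=0 .
\end{equation}

The double commutator of $X_0$ with two constant fields $a,e$ is, up to sign, the constant field $\cQ(a,e)$. Moreover $\cQ(e^{ix},e^{ikx})=i(k+1)e^{i(k+1)x}$. Hence, for each $k\ge1$, the fields $\cos kx$ and $\sin kx$ are represented by homogeneous Lie polynomials of degree $2k-1$. Since $p\ne0$, there is a real homogeneous Lie polynomial $Y$, of some degree $L$, with $(YM)(p)<0$.

Let $G$ be the free nilpotent Lie group of step $L$ on three generators. Let $\Sigma\subset G$ be the semigroup generated by the elements $\exp t(X_0+a_1X_1+a_2X_2)$ with $t\ge0$ and $a_1^2+a_2^2\le\delta^2$. These directions generate the Lie algebra, so $\Sigma$ has nonempty interior $\Sigma^\circ$ by Krener's theorem \cite{Kre74}. This interior is a rotation-invariant semigroup.

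As in \cite{Sus87}, we show that $\Sigma^\circ$ contains $\exp Z$ for some invariant $Z$. Suppose that $\exp(Z+W)\in\Sigma^\circ$, where $Z$ is invariant and $W$ has only terms of degree at least $d$. This is possible for $d=1$. After moving the invariant part of $W$ into $Z$, the images of $W$ under the $L+1$ rotations by multiples of $2\pi/(L+1)$ sum to zero. By the Campbell--Hausdorff formula, the product of the corresponding images of $\exp(Z+W)$ is $\exp((L+1)Z+W')$, where $W'$ has only terms of degree at least $d+1$. Induction on $d$ proves the assertion.

Since $\Sigma^\circ$ is open, $\exp(Z+cY)\in\Sigma$ for some $c>0$. This element is a finite product of generators, so it corresponds to a piecewise constant $\delta$-control $\eta$ on an interval $[0,T]$. Apply $\eta(t/\tau)$ on $[0,\tau T]$. The solution stays bounded in every Sobolev space as $\tau\to0$. Taylor's formula on the successive subintervals gives
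\[
M(u(\tau T))=\sum_{d=0}^L\tau^d(S_dM)(p)+O(\tau^{L+1}),
\]
where $S_d$ is the part of degree $d$ of the series $\exp(Z+cY)$. Each homogeneous part of $Z$ satisfies \eqref{noether}. The right side is therefore $M(p)+c\tau^L(YM)(p)+O(\tau^{L+1})$, which is less than $M(p)$ for small $\tau$.
\end{proof}

\subsection{Reaching a neighbourhood of the origin}

\begin{proposition}\label{small}
For every $u^0\in H^2_0$ and $\delta>0$, we have $0\in\mathcal A^{7/4}(u^0)$.
\end{proposition}

\begin{proof}
Let $\mathcal A=\mathcal A^{7/4}(u^0)$, and let $m_*$ be the infimum of $M$ on $\mathcal A\cap H^2_0$. On the set $\{M\le m_*+1\}$ we have $E(u)\ge\frac14\|u\|_2^2-C$. By the compactness of $H^2_0\subset H_0^{7/4}$ and lower semicontinuity, for each $\sigma>0$ the function $V_\sigma$ has a minimizer $p^\sigma$ on $\mathcal A\cap H^2_0\cap\{M\le m_*+1\}$.

For any $q$ in this set, $M(p^\sigma)-C\sigma\le M(q)+\sigma E(q)$. Hence $M(p^\sigma)\to m_*$ as $\sigma\to0$. For small $\sigma$ the constraint on $M$ is therefore inactive, and $p^\sigma$ is $\sigma$-passive. Proposition~\ref{reg}, applied with $s=0,\frac18,\dots,\frac74$, bounds $p^\sigma$ in $H_0^{15/8}$. Along a sequence $\sigma\to0$, the states $p^\sigma$ converge in $H_0^{7/4}$ to some $p\in\mathcal A$ with $M(p)=m_*$.

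Every state reached from $p^\sigma$ by an $\cH_1$-valued $\delta$-control belongs to $\mathcal A\cap H^2_0$, and so has $M\ge m_*$. By continuity, this inequality also holds for the states reached from $p$. Thus $p$ is $0$-passive, and it is smooth by Proposition~\ref{reg}. Proposition~\ref{extract} now forces $p=0$.
\end{proof}

\section{Small solutions of the Kawahara equation}\label{s4}

The states provided by Proposition~\ref{small} are small in $H_0^{7/4}$, but their higher norms may be very large. We now remove their high frequencies.

\subsection{One period of resonant forcing}
The theorem of McGehee, Pigno and Smith \cite{MPS81} states that
\[
\sum_n\frac{|a_n|}n\le C\int_0^{2\pi}\Big|\sum_na_ne^{i\lambda_nt}\Big|\,dt
\]
for all finite sums with integers $\lambda_1<\lambda_2<\cdots$, where $C$ is absolute. By the Hahn--Banach theorem, for any numbers $c_n$ with $\sup n|c_n|<\infty$ there is $f_1\in L^\infty(0,2\pi)$ such that
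\begin{equation}\label{mps}
\int_0^{2\pi}f_1e^{-i\Omega_nt}\,dt=c_n\quad(n\ge1),\qquad\|f_1\|_{L^\infty}\le C\sup_nn|c_n| .
\end{equation}

Let $\Pi$ be the projection onto $\cH_2$. We take $\eta=f+\Pi\cB(u)$ with $f(t)\in\cH_2$, so that
\begin{equation}\label{mod}
\dot u_n=in^5u_n-\tfrac{in}2\mathbf 1_{|n|\ge3}(u^2)_n+f_n .
\end{equation}
The added term is smooth on $L^2$ and has finite rank. So \eqref{mod} is locally well posed, and its solutions continue as long as $\|u\|$ is bounded.

We perform two normal form reductions. Let $B_2$ be the symmetric bilinear operator with symbol
\[
b_2(n_1,n_2)=-\frac{\mathbf 1_{|n|\ge3}}{10\,n_1n_2(n^2-n_1n_2)}=O(|n|^{-3}),\qquad n=n_1+n_2 .
\]
Adding $B_2(u,u)$ to $u$ cancels the quadratic term of \eqref{mod}. It creates a cubic term with symbol $i\gamma$, where
\[
\gamma(n_1,n_2,n_3)=\frac{\mathbf 1_{|n|\ge3}\mathbf 1_{|n_2+n_3|\ge3}}{10\,n_1(n^2-nn_1+n_1^2)},\qquad n=n_1+n_2+n_3 .
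\]
The cubic resonance function is
\[
\Xi_3=n^5-n_1^5-n_2^5-n_3^5=\tfrac52(n_1+n_2)(n_2+n_3)(n_1+n_3)(n^2+n_1^2+n_2^2+n_3^2).
\]
The terms with $\Xi_3=0$ are multiples of $|u_{n_1}|^2u_n$. Their sum is $i\theta_nu_n$, where $\theta_n$ is \emph{real} and $|\theta_n|\lesssim n^{-2}\|u\|^2$.

Let $B_3$ be the cubic operator with symbol $b_3=\gamma/\Xi_3$ on $\{\Xi_3\ne0\}$, and let $n_+=\max|n_i|$. One of the three pair sums in $\Xi_3$ is comparable to $n_+$. If the other two are much smaller, then $|n_1|\simeq n_+$. In either case $|n_1\Xi_3|\gtrsim n_+^4$, so $|b_3|\lesssim n^{-2}n_+^{-4}$.

The variable $z=Z(u)=u+B_2(u,u)+B_3(u)$ satisfies
\begin{equation}\label{nf}
\dot z_n=i(n^5+\theta_n)z_n+f_n+2B_2(f,u)_n+R_n .
\end{equation}
Here $R_n$ is the sum of $-i\theta_n(z-u)_n$, of $(DB_3(u)f)_n$, and of a quartic term with symbol $O(|n|^{-5})$. Every monomial in $B_2$, $B_3$ and $R$ has a factor of frequency at least $2$ in absolute value. We put
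\[
y_n(u)=n^{-1/2}|Z(u)_n|,\qquad n\ge2 .
\]

Fix $C_0\ge4$. Call a positive sequence $\omega$ \emph{admissible} if $n^{3/4}\omega_n$ is nondecreasing and $\omega_{2n}\le C_0\omega_n$. Set
\[
|u|_\omega^2=\sum_{n\ge2}\omega_n^2|u_n|^2,\qquad A(u)=\sum_{n\neq0}|n|^{3/4}|u_n|\lesssim\|u\|_{7/4}.
\]
If $n=n_1+\dots+n_d\neq0$ and $|n_1|$ is the largest of the $|n_i|$, then $\omega_{|n|}\lesssim\omega_{|n_1|}|n_2\cdots n_d|^{3/4}$. By Young's inequality, a $d$-linear operator $\mathcal T$ with bounded symbol supported in $\{\max|n_i|\ge2\}$ satisfies, on real functions,
\begin{equation}\label{tame}
|\mathcal T(u^1,\dots,u^d)|_\omega\lesssim\sum_i|u^i|_\omega\prod_{l\ne i}A(u^l).
\end{equation}
In particular $|Z(u)|_\omega\simeq|u|_\omega$ when $A(u)$ is small.

\begin{lemma}\label{period}
There are $\alpha_0,C>0$, depending only on $C_0$, with the following property. Let $0<\alpha\le\alpha_0$, let $p_1=0$ and $\|p\|_{7/4}\le\alpha$, and let $0\le\varrho_n\le\alpha n^{-4}$ for $n\ge2$. With $y=y(p)$, put
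\[
y_2'=y_2-\varrho_2y_2+\varrho_3y_3,\qquad y_n'=y_n-\varrho_ny_{n-1}+\varrho_{n+1}y_{n+1}\quad(n\ge3).
\]
There is an $\cH_2$-valued $C\alpha$-control on $[0,2\pi]$ for which the solution starting from $p$ satisfies $u_1(2\pi)=0$ and $|u_1|+|\dot u_1|\le C\alpha$. Moreover $y_n(u(2\pi))=|y_n'+e_n|$, and for every admissible $\omega$,
\[
\sup_t|u(t)|_\omega\le C|p|_\omega,\qquad\sum_{n\ge2}n^{11}\omega_n^2|e_n|^2\le C\alpha^4|p|_\omega^2 .
\]
\end{lemma}

\begin{proof}
Write $Z(p)_n=\sqrt n\,y_ne^{i\phi_n}$. Choose $f_1$ by \eqref{mps}, with $c_1=c_2=0$ and
\[
c_n=5(n^2-n+1)\sqrt{n(n-1)}\,\varrho_ne^{i(\phi_n-\phi_{n-1})}=O(\alpha/n)\qquad(n\ge3).
\]
Let $f_2=\frac{\sqrt2}{2\pi}(y_2'-y_2)e^{i\phi_2+32it}$. Then $A(f)\lesssim\alpha$ and $|f|_\omega\lesssim\alpha|p|_\omega$. The assertions about $u_1$ follow from \eqref{mod}, since $\Omega_1=1$.

As long as $A(u)\lesssim\alpha$, \eqref{nf} and \eqref{tame} give $\frac d{dt}|z|_\omega\lesssim\alpha(|z|_\omega+|p|_\omega)$. Here we may first truncate $n^{3/4}\omega_n$ at a large constant, so that all norms are finite. The choice $\omega_n=n^{7/4}$ closes the bound on $A(u)$ on $[0,2\pi]$. It follows that $|u(t)|_\omega\lesssim|p|_\omega$ and $\|\eta\|\lesssim\alpha$.

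Put $r=u-U(t)Z(p)$. The same formulas give
\[
|\partial_x^5R|_\omega\lesssim\alpha^2|p|_\omega,\qquad|\partial_x^2r|_\omega\lesssim\alpha|p|_\omega,\qquad|r_1|\lesssim\alpha .
\]
Since $b_2=O(|n|^{-3})$, and $r_{\pm1}$ interacts only with $f_{\pm2}$, we get $|\partial_x^5B_2(f,r)|_\omega\lesssim\alpha^2|p|_\omega$.

Now integrate \eqref{nf} using the integrating factor $\exp(-in^5t-i\int_0^t\theta_n)$. Inside the integral we may drop the phase $\int_0^t\theta_n=O(\alpha^2n^{-2})$, which makes another error of the same size. Thus, up to a unimodular factor and the permitted error, $z_n(2\pi)$ equals
\[
Z(p)_n+\int_0^{2\pi}e^{-in^5t}\big(f_n+2B_2(f,U(t)Z(p))_n\big)\,dt .
\]
For $n=2$ this is $\sqrt2\,y_2'e^{i\phi_2}$. For $n\ge3$, the terms containing $f_{\pm2}$ have nonzero integer frequencies and integrate to zero. What remains is
\[
Z(p)_n-\frac{c_nZ(p)_{n-1}}{5(n-1)(n^2-n+1)}+\frac{\bar c_{n+1}Z(p)_{n+1}}{5(n+1)(n^2+n+1)}=\sqrt n\,y_n'e^{i\phi_n}.\qedhere
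\]
\end{proof}

\subsection{Decay in weighted norms}

\begin{proposition}\label{decay}
For all $\delta,K>0$ there is $r_0>0$ with the following property. Let $\psi_0\in C^1([1,\infty))$ be positive, with $0\le x\psi_0'\le K\psi_0$. Suppose that $p_1=0$, $\|p\|_{7/4}\le r_0$ and $\sum_{n\ge2}n^{7/2}\psi_0(n^5)|p_n|^2<\infty$. Then there is an $\cH_2$-valued $\delta$-control on $[0,\infty)$ for which the solution starting from $p$ satisfies $u_1(2\pi k)=0$ for all $k\in\mathbb N$, $|u_1|+|\dot u_1|\le\delta$, and
\begin{equation}\label{dec}
\sup_{t\ge0}\sum_{n\ge2}n^{7/2}\psi_0(t+n^5)|u_n(t)|^2<\infty .
\end{equation}
\end{proposition}

\begin{proof}
We shall choose $L$ large and then $\kappa$ small, both depending only on $K$. Then we choose $\alpha$ small in terms of $K$ and $\delta$, and finally $r_0$ small compared with $\alpha$. Let $\psi=1+\nu\psi_0$, with $\nu>0$ so small that $\sum_{n\ge2}n^{7/2}\psi(n^5)|p_n|^2\le r_0^2$. We still have $0\le x\psi'\le K\psi$.

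For the $k$th period, put $m_n=n^{9/2}\psi(\alpha^2k+n^5)$. Put $\epsilon_n=\kappa m_n/n$ for $n\ge3$, and $\epsilon_2=y_1=0$. Define
\[
W_k(y)=\sum_{n\ge2}\big(m_ny_n^2-\epsilon_ny_ny_{n-1}\big),\qquad\cD=\sum_{n\ge2}m_nn^{-5}y_n^2 .
\]
The weights with $\omega_n^2=m_n/n$ and $\omega_n^2=m_n/n^6$ are admissible for some $C_0=C_0(K)$. Also $m_{n+1}\simeq m_n$, $m_n-m_{n-1}\ge m_n/n$, and $W_k(y)\simeq\sum m_ny_n^2$.

Assume that $\|u(2\pi k)\|_{7/4}\le\alpha$, and let $y=y(u(2\pi k))$. Call $n\ge2$ \emph{dominant} if $y_{n-1},y_{n+1}\le Ly_n$. The other indices contribute at most $CL^{-2}\cD\le\cD/2$ to $\cD$. Apply Lemma~\ref{period} with $\varrho_n=\alpha n^{-4}$ for dominant $n$, and $\varrho_n=0$ otherwise. Expanding the quadratic form gives
\[
W_k(y')=W_k(y)-\sum_{n\ge2}\varrho_nG_n+O(\alpha^2\cD),
\]
where $G_2=2m_2y_2^2-\epsilon_3y_2y_3$ and, for $n\ge3$,
\[
G_n=2(m_n-m_{n-1})y_ny_{n-1}+\epsilon_n(y_n^2-y_{n-1}^2)+\epsilon_{n-1}y_ny_{n-2}-\epsilon_{n+1}y_{n+1}y_{n-1}.
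\]
If $n\ge3$ is dominant and $\kappa L$ is small, then
\[
G_n\ge\epsilon_ny_n^2+\Big(\frac{2m_n}n-L\epsilon_n-L\epsilon_{n+1}\Big)y_ny_{n-1}\ge\frac{\kappa m_n}ny_n^2 .
\]
The final bound also holds when $n=2$ is dominant. Hence $\sum\varrho_nG_n\ge\alpha\kappa\cD/2$.

Let $y^+=y(u(2\pi(k+1)))=|y'+e|$, with absolute values taken termwise. The sign of the cross terms gives $W_k(|y'|)\le W_k(y')$. Lemma~\ref{period} with $\omega_n^2=m_n/n^6$ gives $\sum m_nn^5|e_n|^2\lesssim\alpha^4\cD$. So $W_k(y^+)\le W_k(|y'|)+C\alpha^2\cD$ by the Cauchy--Schwarz inequality. Finally, replacing $k$ by $k+1$ changes $m_n$ by $O(\alpha^2n^{-5}m_n)$. Altogether,
\[
W_{k+1}(y^+)\le W_k(y)-\big(\tfrac12\alpha\kappa-C\alpha^2\big)\cD\le W_k(y).
\]
By induction these values are $O(r_0^2)$. Since $\psi\ge1$, this gives $\|u(2\pi(k+1))\|_{7/4}\le Cr_0\le\alpha$, so the construction continues. Estimate \eqref{dec} follows from the bound within each period, because $\psi_0(t+n^5)\le C(\alpha,\nu,K)\psi(\alpha^2k+n^5)$ for $2\pi k\le t\le2\pi(k+1)$.
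\end{proof}

\subsection{Closeness to solutions that end at rest}

\begin{proposition}\label{local}
Let $s\ge2$ be an integer and let $\delta>0$. There is $r_0>0$ such that the following holds for every $p\in H^s_0$ with $p_1=0$ and $\|p\|_{7/4}\le r_0$.
\begin{itemize}
\item[(i)] There is an $\cH_2$-valued $\delta$-control $\eta$ such that $\cR_{2\pi k}(p,\eta)\to0$ in $H^s_0$ as $k\to\infty$.
\item[(ii)] If $p$ is smooth, it is a limit in $H^s_0$ of states that $\cH_2$-valued $\delta$-controls bring exactly to zero.
\end{itemize}
\end{proposition}

\begin{proof}
We may assume that $\delta$ is small in terms of $s$. Use Proposition~\ref{decay} with $K=2s+5$.

For (i), choose a positive $C^1$ function $\lambda$ increasing to infinity so slowly that $x\lambda'\le\lambda$ and $\sum n^{2s}\lambda(n^5)|p_n|^2<\infty$. With $\psi_0(x)=x^{(2s-7/2)/5}\lambda(x)$, estimate \eqref{dec} gives $\|u(2\pi k)\|_s^2\lesssim1/\lambda(2\pi k)$.

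For (ii), take $\psi_0(x)=x^K$. Write $u=w+v$, where $w$ is the component in $\cH_1$. By \eqref{dec},
\begin{equation}\label{vdec}
\|v(t)\|_{s+1}^2\lesssim(1+t)^{-s-4}.
\end{equation}
Let $T\in2\pi\mathbb N$ be large. Let $\tilde u$ be the solution with the same force and $\tilde u(T)=0$. The difference $d=u-\tilde u$ is smooth in $x$ and satisfies
\[
\partial_td+\cL_2d+\cQ(b,d)=0,\qquad b=w+v-\tfrac12d,\qquad d(T)=v(T).
\]
We work on the largest interval $[t_0,T]\subset[0,T]$ on which $\|d\|_s\le1/T$. Constants are independent of $T$.

First,
\[
\frac d{dt}\|d\|_{-1/2}^2=-i\sum_{n,m\ne0}(\operatorname{sgn}n-\operatorname{sgn}m)\,b_{n-m}d_m\bar d_n .
\]
Only indices of opposite signs contribute. For them $|n-m|\ge2$, so $w$ drops out, and $|nm|^{1/2}\le|n-m|$. The sum is therefore $O((\|v\|_2+\|d\|_2)\|d\|_{-1/2}^2)$. By \eqref{vdec} and Gronwall's inequality, $\|d(t)\|_{-1/2}\lesssim\|v(T)\|_s$.

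Next, the contribution of $w$ to $\frac d{dt}\|d\|_s^2$ is $2\Im(w_1\sum_n\mu_nd_{n-1}\bar d_n)$, where $\mu_n=n^{2s+1}-(n-1)^{2s+1}$. This equals the contribution of $\cL_2$ to the derivative of
\[
J=2\Re\Big(w_1\sum_n\frac{\mu_n}{\Omega_n}d_{n-1}\bar d_n\Big),\qquad|J|\le C\delta\|d\|_{s-2}^2\le\tfrac12\|d\|_s^2 .
\]
The other terms of $\dot J$ are $O(\|d\|_{s-1}^2)$, since $\dot w_1$ and $\|b\|_s$ are bounded. The usual commutator estimate for $\cQ(v-d/2,d)$ then gives
\[
\Big|\frac d{dt}\big(\|d\|_s^2-J\big)\Big|\lesssim\|d\|_{s-1}^2+(\|v\|_{s+1}+\|d\|_s)\|d\|_s^2 .
\]
We have $\|d\|_{s-1}^2\le T^{-1}\|d\|_s^2+T^s\|d\|_{-1/2}^2$. Gronwall's inequality yields
\[
\|d(t)\|_s^2\lesssim T^{s+1}\|v(T)\|_s^2\lesssim T^{-3}.
\]
For large $T$ this improves the assumed bound. Hence $t_0=0$, and $\tilde u(0)\to p$ in $H^s_0$ as $T\to\infty$.
\end{proof}

\section{The KdV equation}\label{s5}

Let $j=1$ and $S_t=\cR_t(\cdot,0)$. For each integer $s\ge0$, the Birkhoff map \cite{KP03} is a homeomorphism of $H^s_0$ onto a weighted $\ell^2$ space. It fixes $0$, and it turns $S_t$ into a rotation of each coordinate, with frequencies that are constant along orbits. Consequently every orbit is almost periodic in $H^s_0$, and the origin is Lyapunov stable.

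\begin{proposition}\label{kdv}
For every integer $s\ge1$, every $u^0\in H^s_0$ and every $\delta>0$, we have $\mathcal A^s(u^0)=H^s_0$.
\end{proposition}

\begin{proof}
Let $\mathcal A=\mathcal A^s(u^0)$. By almost periodicity, $S_t\mathcal A=\mathcal A$ for all real $t$. We use Brezis' invariance theorem \cite{Bre70} for a constant field $e$: if $\operatorname{dist}(p+he,\mathcal A)=o(h)$ as $h\to0^+$ for every $p\in\mathcal A$, then $\mathcal A+he\subset\mathcal A$ for all $h\ge0$. Let $\mathcal E$ be the vector space of mean-zero trigonometric polynomials $e$ such that $\mathcal A+\mathbb Re=\mathcal A$.

Let $a\in\cH_1$ with $\|a\|\le\delta$. Lemma~\ref{bil}(i) with $\beta=h$ gives $S_{-h}\cR_h(p,a)=p+ha+O(h^{3/2})$. Hence $\cH_1\subset\mathcal E$.

Now let $a\in\cH_1$ and $e\in\mathcal E$. Put
\[
Y_t(p)=DS_t(p)^{-1}e,\qquad F_t(p)=t^{-1}\big(Y_t(p+a)-Y_t(p)\big).
\]
The maps $p\mapsto S_{-t}(S_t(p+a)+he)-a$ and $p\mapsto S_{-t}(S_tp-he)$ preserve $\mathcal A$. Composing them shows that $\operatorname{dist}(p+hF_t(p),\mathcal A)=o(h)$ for $p\in\mathcal A$ and each fixed small $t>0$.

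For smooth $p$ we have $Y_t(p)=e+t(\cL_1e+\cQ(p,e))+o(t)$, so $F_t(p)\to\cQ(a,e)$ as $t\to0$. By Lemma~\ref{bil}(i) with $\beta=t$, the term of degree $d$ in the power series of $Y_t$ has norm at most $C(Ct^{1/2})^d$. The terms of degree $0$ and $1$ contribute only a constant to $F_t$. Thus the maps $F_t$ are uniformly Lipschitz on each bounded set as $t\to0$, and the limit holds for every $p\in H^s_0$.

It follows that $\pm\cQ(a,e)$ satisfy Brezis' condition, so $\cQ(\cH_1,\mathcal E)\subset\mathcal E$. Since $\cQ(e^{ix},e^{ikx})=i(k+1)e^{i(k+1)x}$, the space $\mathcal E$ contains every mean-zero trigonometric polynomial. As $\mathcal A$ is closed and nonempty, it is the whole space.
\end{proof}

\section{Proof of the main result}\label{s6}

\begin{proof}[Proof of Theorem~\ref{main}]
All controls in this proof are $\cH_j$-valued $\delta$-controls. We establish two facts.
\begin{itemize}
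\item[(a)] For every $\rho>0$ and every sufficiently large $T$, some control takes $u^0$ into $\{\|u\|_s<\rho\}$ at time $T$.
\item[(b)] The states reachable from $0$ are dense in $H^s_0$.
\end{itemize}
For $j=1$ they follow from Proposition~\ref{kdv} and the stability of the origin.

Let $j=2$. By Proposition~\ref{small}, any state of $H^s_0$ can be steered to a state $q$ that is arbitrarily small in $H_0^{7/4}$. Next solve \eqref{mod} for one unit of time with $f_1=-q_1e^{it}$ and $f_2=0$. If $q$ is small enough, this is a $\delta$-control, and it leads to a state $p$ with $p_1=0$ and $\|p\|_{7/4}\le r_0$. Both steps preserve Sobolev regularity.

Starting from $u^0$, we obtain (a) from Proposition~\ref{local}(i), followed by free evolution for a time less than $2\pi$.

If we start from a smooth state, then $p$ is smooth. By Proposition~\ref{local}(ii), $p$ is a limit of states that can be brought exactly to zero. Solve \eqref{eq} backward from those states, with the control that led to $p$. By continuity, the original smooth state is also a limit of states that can be brought exactly to zero. Such states are therefore dense in $H^s_0$, and the symmetry \eqref{rev} gives (b).

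By (b), there is a control of some duration $T_1$ that steers $0$ to within $\varepsilon/2$ of $u^1$. By Proposition~\ref{wp}, it steers a ball $\{\|u\|_s<\rho\}$ into $\{\|u-u^1\|_s<\varepsilon\}$. Precede it by the control from (a) on $[0,T-T_1]$. Finally, cutting off and mollifying in time preserves the bound $\delta$ and changes the control arbitrarily little in $L^2$. So we may take $\eta\in C_c^\infty((0,T);\cH_j)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{dense}]
Let $O$ be an open ball of $H^s_0$. By Proposition~\ref{wp}, the forces whose orbit meets $O$ form an open subset of $C_0([0,\infty);\cH_j)$. To see that this subset is dense, approximate a given force by one that vanishes after some time $t_1$. Theorem~\ref{main}, applied to the state $u(t_1)$, provides an arbitrarily small force with compact support in $(t_1,\infty)$ that leads the solution into $O$. Baire's theorem, applied to a countable basis of balls, completes the proof.
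\end{proof}

\end{document}
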